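# Message Set Sizes for Reaching a Goal from an Unknown Start in Deterministic Problems without Dead Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *Signal Learning with Messages* (SLM), agents have no memory except the messages they exchange. For deterministic problems with a known initial state, Kasai, Kobayashi and Shinohara gave the sufficient message set size $k$, the largest number of states that share one observation.

In this paper, the initial state is unknown. We consider deterministic policies that must reach a goal from every state of a deterministic problem without dead ends, with the numbers of agents and actions fixed. For three or more agents, $O(k\log k)$ messages per agent and $O(k^2\log^2 k)$ joint messages suffice, however many states there are, and $k^2/9$ joint messages can be necessary. For two agents the linear bound fails: each can need $(k/3)^{3/2}$ messages, while $O(k^6\log^3 k)$ always suffice. The main tool is a finite-state controller with $O(k^2\log k)$ memory states for the same kind of task, which is optimal up to the logarithm. If dead ends are allowed, or if the exact discounted optimum is required, no function of $k$ suffices.

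## 1 Introduction

Agents that observe only part of their environment often need both communication and memory. In *Signal Learning with Messages* (SLM) [1], one mechanism provides both. Each agent computes its next message from its current observation and the last messages it received, so the team remembers by passing information around.

Kasai, Kobayashi and Shinohara [2] asked how many messages such a team needs in order to match agents that remember their whole histories. They used the Dec-POMDP-Com model of Goldman and Zilberstein [3], with deterministic transitions and observations. Let $k$ be the largest number of states that give some agent the same observation. Their Theorem 2, whose proof is given for two agents, states that $k$ messages per agent suffice. This bound does not depend on the number of states. However, the model has a distinguished initial state, and the messages serve to preserve knowledge that the agents have from the beginning.

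Deterministic problems with an unknown initial state have been studied for one agent [4–6] and for teams [7], and as synchronization problems under partial observation [8]. As far as we know, the existing general bounds on policy size grow with the state set $S$. Littman [4] bounds the number of reachable beliefs by $(1+|S|)^{|S|}$. If the goal can be reached from every state, a single action sequence of length $O(|S|^2)$ works from all of them, and this order is optimal [9, 10]. These results give no upper bound in terms of $k$. The length bounds also give no lower bound on memory, since a long sequence may have a short period.

It is not evident that any bound in terms of $k$ exists. The set of currently possible states fits into $k$ bits, but those bits have a meaning only together with the current observation, which is forgotten one step later.

In this paper, we study how far the bound of [2] extends to an unknown initial state. Policies are deterministic, as in [2]. Suppose that the task is to reach a goal, that there are no dead ends, and that the numbers of agents and actions are fixed. We prove the following.

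- A single controller needs at most $O(k^2\log k)$ memory states, and can need $k^2/9$.
- For $n\ge3$ agents, the worst-case size of the joint message set lies between $k^2/9$ and $O(k^2\log^2k)$. If $n$ is also even and all agents have the same observation, the worst-case size per agent is $k^{2/n}$ up to a factor $O((\log k)^{2/n})$.
- Two agents can need $(k/3)^{3/2}$ messages each, although $O(k\log k)$ each suffice for three. A polynomial in $k$ still suffices for two.

We also show that, with dead ends or with exact discounted optimality, the required size is unbounded already for $k=2$.

Section 2 defines the problems, and Section 3 defines SLM policies and controllers. Section 4 proves the upper bounds and then the lower bounds. Section 5 compares them, and Section 6 lists the remaining questions.

## 2 Deterministic Dec-POMDP-Com with an Unknown Initial State

We use the deterministic model of [2] with zero message cost and an infinite horizon. The initial state is replaced by a distribution, and the only reward is for reaching a goal.

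**Definition 1 (Goal Problem).** A *goal problem* consists of

- a set $I=\{1,\dots,n\}$ of agents;
- a finite set $S$ of states and a goal $\top\notin S$;
- finite action sets $A_i$, with $\boldsymbol A:=\prod_i A_i$;
- a transition mapping $f^{trn}:S\times\boldsymbol A\to S\cup\{\top\}$;
- observation mappings $f_i^{obs}:S\to\Omega_i$;
- an initial distribution on $S$ and a discount factor $\gamma\in(0,1]$.

If the joint action at time $t$ leads to $\top$, the episode ends with return $\gamma^t$. An episode that never ends has return $0$. The *value* of a joint policy is its expected return.

**Definition 2 (Aliasing and Dead Ends).** The *aliasing* of a goal problem is
$$k:=\max_{i\in I}\max_{o\in\Omega_i}\bigl|\{s\in S\mid f_i^{obs}(s)=o\}\bigr|.$$
A *dead end* is a state from which no sequence of joint actions leads to $\top$. The problem has *common observations* if all the mappings $f_i^{obs}$ are equal.

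We call a joint policy *successful* if it reaches $\top$ from every state. Without dead ends, agents that remember their histories have a successful policy. Indeed, build an action sequence as follows: while some initial state has not yet been taken to $\top$, append actions that take it there from its present position. The agents know the time, so they can execute this sequence.

Hence, for $\gamma=1$ and an initial distribution of full support, a policy attains the optimal history-dependent value if and only if it is successful. This is our setting everywhere except in Fact 1. In asymptotic statements $k\ge2$, and the implied constants depend at most on $n$ and $|\boldsymbol A|$.

## 3 Policies with Limited Memory

### 3.1 Signal Learning with Messages

Agent $i$ broadcasts messages from a finite set $M_i$. Let $\boldsymbol M:=\prod_iM_i$ be the *joint message set*, and let $\boldsymbol M_i^{recv}:=\prod_{j\ne i}M_j$.

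**Definition 3 (Joint Policy on SLM).** A *joint policy on SLM* consists of mappings
$$\delta_i^A:\Omega_i\times\boldsymbol M_i^{recv}\to A_i,\qquad \delta_i^M:\Omega_i\times\boldsymbol M_i^{recv}\to M_i$$
and an initial joint message $\boldsymbol m_0$, which does not depend on the initial state. For $t=0,1,\dots$, the episode evolves by
$$a^i_t=\delta_i^A(f_i^{obs}(s_t),\boldsymbol m_t^{-i}),\qquad s_{t+1}=f^{trn}(s_t,\boldsymbol a_t),\qquad m^i_{t+1}=\delta_i^M(f_i^{obs}(s_{t+1}),\boldsymbol m_t^{-i}),$$
where $\boldsymbol m_t^{-i}$ denotes the messages of the agents other than $i$.

This is the order of events in Algorithm 1 of [2]. Note that an agent never receives its own message.

### 3.2 Finite-State Controllers

Our constructions start from the case of a single decision maker with memory.

**Definition 4 (System and Controller).** A *system* consists of finite sets $X$ of states and $B$ of actions, a transition mapping $f:X\times B\to X\cup\{\top\}$, and an observation mapping $\omega$ on $X$. A *class* is a nonempty set of the form $\omega^{-1}(o)$. Aliasing and dead ends are defined as above.

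A *controller* has a finite set of memory states. At each step it maps the current observation and memory state to an action and a new memory state.

## 4 Theoretical Analysis

We first construct a small controller. It guesses the state, acts as if the guess were right, and guesses again when it notices a contradiction. This scheme is familiar in robotics [11, 12]. Two things must be achieved with memory independent of $|X|$: a wrong guess must not be followed forever, and successive guesses must not cycle. Lemmas 1 and 2 deal with these in turn.

Fix a system without dead ends and with aliasing at most $k$. For $h\in X$, let $\pi(h)$ be the first action of a shortest sequence from $h$ to $\top$, and let $h^+:=f(h,\pi(h))$.

**Definition 5 (Tracking).** Let $\lambda$ assign positive integer labels to some of the states. Assume that labels within a class are distinct and that $h^+$ is labeled whenever $h$ is, where $\lambda(\top):=0$. *Tracking* from a pair $(x,u)$ of a state and an integer proceeds as follows.

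- If the class of $x$ contains a state $h$ with $\lambda(h)=u$, perform $\pi(h)$. Stop if this reaches $\top$, and otherwise continue from $(f(x,\pi(h)),\lambda(h^+))$.
- If the class contains no such state, stop with an *alarm* at $(x,u)$.

Tracking from $(h,\lambda(h))$ follows a shortest path to $\top$. From other pairs, a label meant for one class may be read in another and mistaken for a valid label there. The next lemma ensures that this cannot go on forever.

**Lemma 1.** *There is a labeling $\lambda:X\to\{1,\dots,2k-1\}$, injective on each class, for which tracking stops from every pair.*

**Proof:** We label the states in nondecreasing order of distance to $\top$, keeping the property that tracking always stops. It holds for the empty labeling.

Let $h$ be the next state, so that $\lambda(h^+)$ is already defined. For each $x\ne h$ in the class of $h$ with $f(x,\pi(h))\neq\top$, run tracking under the present labeling from
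$$(f(x,\pi(h)),\ \lambda(h^+)).\tag{1}$$
If this run ends with an alarm, let $u_x$ be the second component of its last pair. Choose $\lambda(h)$ different from every $u_x$ and from the labels already used in the class of $h$. At most $2(k-1)$ values are excluded, so a choice exists.

The new label changes the tracking rule only at the pairs $(x,\lambda(h))$ with $x$ in the class of $h$. All of these were alarms before. A run that meets none of them stops as it did before. A run that meets $(h,\lambda(h))$ goes on to $\top$.

A run that meets $(x,\lambda(h))$ with $x\ne h$ either reaches $\top$ at once or continues from (1). The old run from (1) contains no changed pair before its end, because the changed pairs were alarms. If it ends with an alarm, that pair is unchanged too, because $u_x\ne\lambda(h)$. Thus every run still stops. ■

To choose the guesses we use a counter $r\in\mathbb Z_L$. An *entry* is a pair $(o,r)$ with $o\in\omega(X)$. A *guess table* $g$ assigns to each entry a state $g(o,r)\in\omega^{-1}(o)$. In the next lemma, $F_r(x,h)$ stands for the state at which the next guess is made after $h$ has been guessed in state $x$. The proof uses the counting form of the Lovász Local Lemma argument developed by Rosenfeld [13] and Wanless and Wood [14].

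**Lemma 2.** *Let $L\ge2k\ln(4k^3)$ be an integer. For all $r\in\mathbb Z_L$ and all $x,h$ in the same class, let $F_r(x,h)\in X\cup\{\top\}$ be arbitrary, subject to $F_r(x,x)=\top$. Then there is a guess table $g$ such that iterating*
$$\Phi_g(x,r):=\bigl(F_r(x,g(\omega(x),r)),\ r+1\bigr)$$
*from any pair $(x,r)$ eventually gives the first component $\top$.*

**Proof:** It suffices to find $g$ for which $\Phi_g$ has no cycle. Choose the values $g(o,r)$ independently and uniformly from their classes.

Say that the pair $(x,r)$ *uses* the entry $(\omega(x),r)$. A *loop* $\ell$ is a nonempty set of pairs, together with values for the entries they use, under which these pairs form a single cycle. Let $E(\ell)$ be this set of entries. The counter takes every value along a cycle, so $|E(\ell)|\ge L$. The loop *occurs* if $g$ has the specified values on $E(\ell)$.

Fix a pair $z$ and an integer $v$. Follow $\Phi_g$ from $z$, revealing each entry when it is first used. Given everything revealed earlier, a new entry equals the current state with probability at least $1/k$, and in that case the run ends. So $z$ lies on a cycle using exactly $v$ entries with probability at most $(1-1/k)^v$.

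At most one loop containing $z$ can occur, and each entry is used by at most $k$ pairs. Put $\theta:=1-1/(2k)$, so that $1-1/k\le\theta^2$. For every entry $e$ we obtain
$$\sum_{\ell:\ e\in E(\ell),\ |E(\ell)|=v}\Pr[\ell\text{ occurs}]\le k\theta^{2v}.\tag{2}$$

For a set $W$ of entries, let $\rho(W)$ be the probability that no loop with $E(\ell)\subseteq W$ occurs. We prove by induction on $|W|$ that
$$\rho(W)\ge\theta\,\rho(W\setminus\{e\})\qquad\text{for all }e\in W.\tag{3}$$
Whether $\ell$ occurs is independent of the entries outside $E(\ell)$. The union bound therefore gives
$$\rho(W\setminus\{e\})-\rho(W)\le\sum_{\ell:\ e\in E(\ell)\subseteq W}\Pr[\ell\text{ occurs}]\;\rho(W\setminus E(\ell)).$$
If $|E(\ell)|=v$, then $v-1$ applications of the induction hypothesis show that $\rho(W\setminus E(\ell))\le\theta^{1-v}\rho(W\setminus\{e\})$. By (2), the right-hand side above is at most $\rho(W\setminus\{e\})$ times
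$$\sum_{v\ge L}k\theta^{v+1}=2k^2\theta^{L+1}\le2k^2\exp\!\left(-\frac{L}{2k}\right)\le\frac1{2k}=1-\theta .$$
This proves (3). Since $\rho(\emptyset)=1$, with positive probability no loop occurs. ■

**Theorem 1.** *Every system without dead ends and with aliasing at most $k$ has a controller with*
$$N(k):=2k\,\lceil2k\ln(4k^3)\rceil$$
*memory states that reaches $\top$ from every state and every initial memory state.*

**Proof:** Take $\lambda$ from Lemma 1 and let $L:=\lceil2k\ln(4k^3)\rceil$. Let $F_r(x,h)$ be the state at which tracking from $(x,\lambda(h))$ gives an alarm, or $\top$ if that run reaches the goal. Take $g$ from Lemma 2.

The memory is a pair $(u,r)\in\{0,\dots,2k-1\}\times\mathbb Z_L$. On observation $o$, the controller looks for $h\in\omega^{-1}(o)$ with $\lambda(h)=u$. If there is none, it takes $h:=g(o,r)$ and increments $r$. In both cases it performs $\pi(h)$ and sets $u:=\lambda(h^+)$.

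By Lemma 1, an infinite run would contain infinitely many alarms. The pairs (state, counter) at consecutive alarms are related by $\Phi_g$, so this contradicts Lemma 2. ■

We now turn to SLM. The label and the counter interact only when a guess is made. This allows different agents to carry them, so that no message has to hold both.

**Theorem 2.** *Consider a goal problem without dead ends, with $n\ge3$ agents and aliasing at most $k$. Let $P,Q\subseteq I$ be disjoint nonempty sets such that the agents in $P$ have the same observation mapping. Let $b:=\lceil\log_2(2k\ln(4k^3))\rceil$, and let $b_i\ge0$ be integers, zero outside $P\cup Q$, with*
$$\sum_{i\in P}b_i=\sum_{i\in Q}b_i=b.$$
*There is a constant $c$, depending only on $n$ and $|\boldsymbol A|$, such that a successful joint policy on SLM exists whenever $|M_i|\ge c\,2^{b_i}$ for all $i$.*

**Proof:** We group time into rounds, give a program that reaches the goal, and implement the program with messages.

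*Rounds.* A round consists of an odd time and the following even time. The joint action at the odd time is fixed one round in advance. Accordingly, define a system with $X:=S\times\boldsymbol A$, $B:=\boldsymbol A\times\boldsymbol A$ and
$$f\bigl((s,\boldsymbol a),(\boldsymbol a',\boldsymbol a'')\bigr):=\bigl(f^{trn}(f^{trn}(s,\boldsymbol a),\boldsymbol a'),\ \boldsymbol a''\bigr).$$
The result is $\top$ if either transition reaches the goal. Let $\omega(s,\boldsymbol a):=(f_i^{obs}(s),\boldsymbol a)$ for $i\in P$. This system has aliasing at most $k$. It has no dead ends, since every joint action after the first can be chosen freely. Take $\pi$ and $\lambda$ for this system, and fix any $\beta_0\in B$.

*The program.* Let $L:=2^b$, and note that $L\ge2k$. The program has two registers $U,V\in\mathbb Z_L$, initially $0$, and a mode, initially TRACK. In a round with observation $o$, it executes exactly one of the following cases.

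1. In mode TRACK, if some $h\in\omega^{-1}(o)$ has $\lambda(h)=U$: perform $\pi(h)$ and set $U:=\lambda(h^+)$.
2. In mode TRACK, if there is no such $h$: perform $\beta_0$, set $U:=0$ and enter mode COPY.
3. In mode COPY: perform $\beta_0$, and enter mode GUESS if $U=V$. Then, in either case, set $U:=U+1$.
4. In mode GUESS: let $h:=g(o,U-1)$, perform $\pi(h)$, set $U:=\lambda(h^+)$ and $V:=V+1$, and enter mode TRACK.

Each TRACK phase is finite by Lemma 1, and each COPY phase lasts at most $L$ rounds. Every GUESS round begins with $U-1=V$.

Suppose that a GUESS round begins in state $x$ with $V=r$ and selects $h$. Let $F_r(x,h)$ be the state at which the next GUESS round begins, or $\top$ if the goal is reached first. This does not depend on $g$, and $F_r(x,x)=\top$. With $g$ from Lemma 2, the program reaches $\top$ from every state.

*The messages.* A message of agent $i$ consists of $b_i$ register bits and a header, which records the parity of the time among other data. Call the pair (mode, $\boldsymbol a$) the *control word* of a round that begins in state $(s,\boldsymbol a)$. We maintain the following at every even time.

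- The register bits sent by $Q$ spell $U$, and those sent by $P$ spell $V$.
- From the headers it receives, each agent can determine the joint action to be performed now and the control word of the next round.

At time $0$ we use zero register bits and a special header that stands for a fixed joint action and a fixed control word with mode TRACK.

At an odd time, each agent in $P$ has received all of $U$, and it knows the mode and $o$. In all four cases, these data determine the new value of $U$ and the pair $(\boldsymbol a',\boldsymbol a'')$ that the program performs. The agent sends its $b_i$ bits of the new $U$. Each agent in $Q$ has received all of $V$ and knows the mode, so it can send its bits of the new $V$.

Every agent also puts the control word and a *report* into its header. An agent in $P$ reports $(\boldsymbol a',\boldsymbol a'')$ and whether case 2 applies. For the test $U=V$, assign each of the $b$ bit positions to an agent other than the two who sent that bit of $U$ and of $V$. This is possible because $n\ge3$. Each agent reports whether the old values of $U$ and $V$ agree in all its positions. All agents then read $\boldsymbol a$ from a received header and perform their components of it.

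At the following even time, the agents in $Q$ send the new $U$, which they have received from $P$. The agents in $P$ likewise send the new $V$. Every agent forwards the control word and all the reports it has received. Agent $i$ thus obtains the report of every agent $j$, itself included, from an agent outside $\{i,j\}$. So every agent knows $\boldsymbol a'$, $\boldsymbol a''$ and the new mode, and both conditions hold again.

The number of possible headers depends only on $n$ and $|\boldsymbol A|$. ■

**Corollary 1.** *Every goal problem without dead ends, with $n\ge3$ agents and aliasing at most $k$, has a successful joint policy on SLM with $|M_1|,|M_2|=O(k\log k)$ and $|M_i|=O(1)$ for $i\ge3$. In particular, $|\boldsymbol M|=O(k^2\log^2k)$. If $n$ is even and observations are common, there is also a successful policy with $|M_i|=O((k\log k)^{2/n})$ for all $i$.*

**Proof:** For the first statement take $P=\{1\}$ and $Q=\{2\}$, which imposes no condition on the observations. For the last, split $I$ into halves and take $b_i\le\lceil2b/n\rceil$. ■

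With two agents, no third party can compare the registers. Instead we apply Theorem 1 twice. The second application treats the first controller as part of the environment, as in the best-response model of [7].

**Theorem 3.** *Every two-agent goal problem without dead ends and with aliasing at most $k$ has a successful joint policy on SLM with*
$$|M_1|,|M_2|\le2|\boldsymbol A|\,N(kN(k))=O(k^6\log^3k).$$
*With common observations, $2|\boldsymbol A|\,N(k)=O(k^2\log k)$ messages per agent suffice.*

**Proof:** Let *relay 1* consist of the messages of agent 1 at odd times and of agent 2 at even times. Let *relay 2* consist of the other messages. Each message is computed from the previous message of its relay and the sender's observation.

Let a message contain the number of its relay, a memory state and a proposed joint action. The receiver performs its own component of the proposal. An agent can infer the parity of the time from the relay number. Hence, from time $1$ on, each relay can run any controller whose observation is the parity together with the current sender's observation. With common observations, both relays run the same controller from Theorem 1, with action set $\boldsymbol A$ and the same initial memory. This proves the last statement.

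In general, let $\pi(s)$ be the first joint action of a shortest sequence from $s$ to $\top$. Consider the system on $S\times\{\text{odd},\text{even}\}$ that relay 2 faces if relay 1 always proposes $\pi(s)$ for the true state $s$. Its aliasing is at most $k$. It has no dead ends, since relay 2 could also propose $\pi(s)$. Theorem 1 gives a controller $\mathcal C$ with $N(k)$ memory states for this system.

Now let relay 2 run $\mathcal C$, and consider the system that relay 1 faces. Its states are triples of a state in $S$, a parity and a memory state of $\mathcal C$. Its aliasing is therefore at most $kN(k)$. It has no dead ends: proposing $\pi(s)$ at every step reaches $\top$, because $\mathcal C$ works from *every* memory state. Let relay 1 run the controller that Theorem 1 gives for this system. ■

For the lower bounds, we define a problem in which the agents must count steps while remembering how far a search has progressed. The counting part follows the tail construction for slowly synchronizing automata [10]. The search is over a group in which every element has order at most two, which prevents a short repeated sequence from carrying it out.

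**Definition 6 (Cooperative Lock Opening Problem).** Let $d,q\ge1$. Each agent has the actions *Push* and *Turn*. A state is a triple $(j,x,y)$ of a dial position $j\in\{0,\dots,d\}$, a code $x\in\mathbb Z_2^d$ and a depth $y\in\{0,\dots,q\}$, where $y>0$ is allowed only if $j=0$ and $x=0$. Every agent observes $j$ only. The transitions are as follows.

- If all agents push and $j\ge1$, then bit $j$ of $x$ is flipped.
- If all agents push and $j=0$, then $y$ becomes $\min(y+1,q)$ when $x=0$, and nothing changes when $x\ne0$.
- If all agents turn and $y=q$, then the goal is reached.
- In every other case, $j$ increases by one modulo $d+1$ and $y$ becomes $0$.

The aliasing is $2^d+q$. There are no dead ends, since the agents can clear the code, bring the dial to $0$, push $q$ times and turn.

**Theorem 4.** *For all $k\ge3$ and $n\ge2$, there is a goal problem without dead ends, with common observations, two actions per agent and aliasing $k$, in which every successful joint policy on SLM satisfies*
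$$|\boldsymbol M|\ge k^2/9.$$
*If $n=2$, every such policy also satisfies*
$$\min(|M_1|,|M_2|)\ge(k/3)^{3/2}.$$
*In the one-agent version of the problem, every controller that reaches the goal from all states, starting from a fixed memory state, has at least $k^2/9$ memory states.*

**Proof:** Use Definition 6, where $p:=2^d$ satisfies $k/3<p\le2k/3$ and $q:=k-p$. Then $q\ge k/3$ and $pq\ge2k^2/9$.

Fix a successful policy and consider the $p$ initial states $(0,x,0)$. Until the goal is reached, the dial advances exactly when some agent turns. Using this rule for all $t$, we obtain one infinite sequence $(j_t,\boldsymbol m_t,\boldsymbol a_t)$ that each of the $p$ episodes follows until it ends. The pair $(j_t,\boldsymbol m_t)$ determines $\boldsymbol a_t$ and $(j_{t+1},\boldsymbol m_{t+1})$. Let $w_t\in\mathbb Z_2^d$ be the sum of the flips made before time $t$. The episode with initial code $x$ has code $x+w_t$ at time $t$.

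Each value of $(j_t,\boldsymbol m_t)$ occurs with at most two values of $w_t$. Indeed, the sequence between two consecutive occurrences of that value is always the same. It therefore adds the same vector $\Delta$ to $w_t$ each time, and $\Delta+\Delta=0$.

Let $t_x$ be the time of the last action in the episode with initial code $x$. All agents turn at time $t_x$, and all push at each of the preceding $q$ times. At all these $q+1$ times, $j_t=0$ and $w_t=x$. For $0\le\tau\le q$, put
$$Z_\tau:=\{\boldsymbol m_{t_x-\tau}\mid x\in\mathbb Z_2^d\}.$$
By the previous paragraph, $|Z_\tau|\ge p/2$. From $(0,\boldsymbol m)$ with $\boldsymbol m\in Z_\tau$, exactly $\tau$ steps pass before some agent turns. So the sets $Z_\tau$ are disjoint, and
$$|\boldsymbol M|\ge(q+1)p/2\ge k^2/9.$$
The same argument applies to a controller, with its memory state in place of $\boldsymbol m_t$.

Now let $n=2$, and let $Z^i_\tau\subseteq M_i$ be the set of $i$-th components of $Z_\tau$. While the dial shows $0$, a single message determines its receiver's action and its receiver's next message. Starting from any message in $M_i$, apply these two mappings repeatedly with the observation held at $0$. This gives a sequence of actions that depends on the starting message alone. For a message in $Z^i_\tau$, the sequence begins with $\tau$ pushes followed by a turn. Hence $Z^i_0,\dots,Z^i_q$ are disjoint.

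For $1\le\tau\le q$, the set $Z^2_{\tau-1}$ is the image of $Z^1_\tau$ under $\delta_2^M(0,\cdot)$. Therefore
$$|Z^1_\tau|\,|Z^1_{\tau-1}|\ge|Z^2_{\tau-1}|\,|Z^1_{\tau-1}|\ge|Z_{\tau-1}|\ge p/2 .$$
By the inequality of arithmetic and geometric means,
$$|M_1|\ge\sum_{\tau=1}^q\frac{|Z^1_\tau|+|Z^1_{\tau-1}|}{2}\ge q\sqrt{p/2}=\sqrt{q\cdot\frac{pq}{2}}\ge(k/3)^{3/2}.$$
The same holds for $M_2$ by symmetry. ■

Finally, we show that the upper bounds extend neither to the exact discounted optimum nor to problems with dead ends.

**Fact 1.** *Let $n\ge2$ and $H\ge2$. In each of the following settings there is a goal problem with aliasing $2$, common observations, two actions per agent and $O(H^2)$ states, with an initial distribution uniform on a subset of the states, in which SLM attains the optimal history-dependent value only if $|\boldsymbol M|\ge\log_2H$:*

*(a) there are no dead ends, and $\gamma\in(0,1)$ is arbitrary;*

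*(b) there is one dead end, and $\gamma=1$.*

**Proof:** Each agent has the actions $0$ and $1$. For $u\in\{1,\dots,H\}$ and $\sigma\in\{0,1\}$, there is a state $(u,\sigma)$ with observation $u$. In this state the joint action $(\sigma,\dots,\sigma)$ reaches the goal. Every other joint action leaves the state unchanged in (a), and leads to an absorbing dead end with its own observation in (b).

For all $u\ne v$ in $\{1,\dots,H\}$ and $\sigma,t\in\{0,1\}$, there is a further state $(u,v,\sigma,t)$ with observation $(u,v,t)$. Regardless of the actions, the transitions are
$$(u,v,0,0)\to(u,v,0,1)\to(u,0),\qquad(u,v,1,0)\to(u,v,1,1)\to(v,1).$$
The initial state is uniform among the states $(u,v,\sigma,0)$.

Agents that remember $(u,v)$ learn $\sigma$ from the observation at time $2$. So the optimal value is $\gamma^2$, and in both settings it is attained only by always acting correctly at time $2$.

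On SLM, the joint action at time $2$ is a function $\Psi_u(\boldsymbol m_1)$ of the current observation $u$ and of $\boldsymbol m_1$. The message $\boldsymbol m_1$ depends on $(u,v)$ but not on $\sigma$. Thus, for an optimal policy and all $u\ne v$, some $\boldsymbol m$ satisfies $\Psi_u(\boldsymbol m)=(0,\dots,0)$ and $\Psi_v(\boldsymbol m)=(1,\dots,1)$. The $H$ sets $\{\boldsymbol m\mid\Psi_u(\boldsymbol m)=(0,\dots,0)\}$ are therefore distinct, and $2^{|\boldsymbol M|}\ge H$. ■

## 5 Discussion

Table 1 collects the bounds. None of them depends on the number of states or observations.

**Table 1.** Worst-case sizes for deterministic policies that reach the goal from every state of a deterministic problem without dead ends, for fixed $n$ and fixed action sets of size at least two.

| Setting | Quantity | Lower bound | Upper bound |
|---|---|---|---|
| One controller | Memory states | $k^2/9$ | $O(k^2\log k)$ |
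| $n\ge3$ | Joint messages | $k^2/9$ | $O(k^2\log^2k)$ |
| Even $n\ge4$, common observations | Largest message set | $(k/3)^{2/n}$ | $O((k\log k)^{2/n})$ |
| $n=2$, common observations | Largest message set | $(k/3)^{3/2}$ | $O(k^2\log k)$ |
| $n=2$ | Largest message set | $(k/3)^{3/2}$ | $O(k^6\log^3k)$ |

For three or more agents, the worst-case number of bits that the team must broadcast per step is thus $2\log_2k+O(\log\log k)$. In our construction, half of these bits identify a state within an observation, as in [2]. The other half record the progress of the search.

The two-agent lower bound has a structural cause. The two relays never read each other, so in the lock problem each must count the pushes separately. Suppose that we add a third agent with a single action and the same observation. It cannot influence the environment and sees nothing new. Nevertheless, by Corollary 1, a constant-size message set for this agent reduces the requirement on each of the other two from $\Omega(k^{3/2})$ to $O(k\log k)$.

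Our results concern the existence of deterministic policies for a known model, and say nothing about how quickly they can be learned. Randomized policies fall outside the lower bounds, since uniformly random actions reach the goal with probability one when there are no dead ends. Such a walk can take exponentially long in expectation. The controller of Theorem 1 always finishes within $|X|\,N(k)$ steps, because no pair of a state and a memory state can repeat.

## 6 Conclusions and Future Work

We showed that a message bound depending only on the aliasing and on the numbers of agents and actions survives the loss of the initial state, for undiscounted deterministic goal problems without dead ends. For three or more agents, the worst-case joint message set is quadratic in the aliasing up to logarithmic factors. For two agents, each message set can be forced to be superlinear. With discounting or with dead ends, no such bound exists.

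Three gaps remain. We do not know whether the logarithm in Theorem 1 is necessary. The exponent for two agents lies between $3/2$ and $6$, and between $3/2$ and $2$ with common observations. Finally, we do not know whether $k^{2/n+o(1)}$ messages per agent suffice for odd $n\ge3$, or for even $n\ge4$ with arbitrary private observations.

## References

1. Kasai, T., Kobayashi, H., Shinohara, A.: Improvement of the Performance Using Received Message on Learning of Communication Codes. In: Proceedings of AAMAS 2009. (2009) 1229–1230
2. Kasai, T., Kobayashi, H., Shinohara, A.: The Size of Message Set Needed for the Optimal Communication Policy. In: European Workshop on Multi-Agent Systems (EUMAS 2009). (2009)
3. Goldman, C.V., Zilberstein, S.: Optimizing Information Exchange in Cooperative Multi-agent Systems. In: Proceedings of AAMAS 2003. (2003) 137–144
4. Littman, M.L.: Algorithms for Sequential Decision Making. PhD thesis, Brown University (1996)
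5. Bonet, B.: Deterministic POMDPs Revisited. In: Proceedings of UAI 2009. (2009). arXiv:1205.2659
6. Schutz, A., et al.: A Finite-State Controller Based Offline Solver for Deterministic POMDPs. arXiv:2505.00596 (2025)
7. You, Y., Schutz, A., Li, Z., Lacerda, B., Skilton, R., Hawes, N.: Scalable Solution Methods for Dec-POMDPs with Deterministic Dynamics. arXiv:2508.21595 (2025)
8. Larsen, K.G., Laursen, S., Srba, J.: Synchronizing Strategies under Partial Observability. In: Proceedings of CONCUR 2014. (2014) 188–202
9. Rystsov, I.: Reset Words for Commutative and Solvable Automata. Theoretical Computer Science **172** (1997) 273–279
10. Martyugin, P.V.: A Series of Slowly Synchronizing Automata with a Zero State over a Small Alphabet. Information and Computation **206** (2008) 1197–1203
11. Erdmann, M.: Randomization in Robot Tasks. International Journal of Robotics Research **11**(5) (1992) 399–436
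12. Nourbakhsh, I.R., Genesereth, M.R.: Assumptive Planning and Execution: A Simple, Working Robot Architecture. Autonomous Robots **3** (1996) 49–67
13. Rosenfeld, M.: Another Approach to Non-repetitive Colorings of Graphs of Bounded Degree. Electronic Journal of Combinatorics **27**(3) (2020) P3.43
14. Wanless, I.M., Wood, D.R.: A General Framework for Hypergraph Colouring. arXiv:2008.00775 (2020)
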